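\documentclass[11pt,leqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathbb H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\pen}{pen}

\begin{document}
\title[Smoothness of the log-volatility density]{Smoothness of the log-volatility density and exact deconvolution rates for ARCH$(\infty)$ models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the density $g$ of $\ln(\sigma_t^2)$ in a stationary ARCH$(\infty)$ model $Y_t=\sigma_t\eta_t$ with Gaussian noise. Risk bounds for deconvolution estimators of $g$ rest on an assumed decay of its Fourier transform. We compute this decay from the coefficients of the model, and we deduce the exact rate of the adaptive estimator of Comte, Dedecker and Taupin. With a positive intercept the rate is never polynomial. For integrated models with zero intercept and memory parameter $d<1/2$, the density is analytic and the rate is $n^{-\min\{d/(1-d),\,1-2d\}+o(1)}$. For $d\geq 1-1/\sqrt2$ no estimator has a better exponent, even if the coefficients are known. The main step is to show that $-\ln\PP(\sigma_t^2\leq v)$ is equivalent to a multiple of $v^{-(1-2d)/d}$ as $v\to0$.
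\end{abstract}
\maketitle

\section{Introduction}

This paper deals with the stationary ARCH$(\infty)$ model
\begin{equation}\label{model}
Y_t=\sigma_t\eta_t,\qquad \sigma_t^2=a+\sum_{j\geq1}a_jY_{t-j}^2,
\end{equation}
where $a\geq 0$, $a_j\geq0$, and the $\eta_t$'s are independent standard Gaussian variables. Taking logarithms gives $Z_t=X_t+\varepsilon_t$, with $Z_t=\ln(Y_t^2)$, $X_t=\ln(\sigma_t^2)$ and $\varepsilon_t=\ln(\eta_t^2)$. The density $g$ of $X_t$ can therefore be estimated by deconvolution.

Comte, Dedecker and Taupin (2008), hereafter CDT, build an adaptive estimator of $g$. They express its rate in terms of the parameters $(s,r,b)$ for which
\begin{equation}\label{class}
\int|g^*(x)|^2(1+x^2)^s\exp\{2b|x|^r\}\,dx<\infty,\qquad g^*(x)=\E(e^{ixX_t}).
\end{equation}
For Gaussian $\eta_t$, this rate is logarithmic when $r=0$ and polynomial when $r=1$. In Model (\ref{model}), however, $g$ cannot be chosen freely: it is produced by the recursion. Our aim is to find which values of $(s,r,b)$ the recursion produces, and hence how fast the estimator really converges.

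The answer is that $g$ gets smoother as the memory gets longer. It has finite Sobolev regularity for ARCH$(p)$, and it is not even square integrable for ARCH$(1)$. For GARCH it is infinitely differentiable, but (\ref{class}) fails for all $r,b>0$. For hyperbolic coefficients and $a>0$, the right value of $r$ lies in $(0,1)$. Our main results concern the integrated models with $a=0$ and $a_j\sim cj^{-1-d}$. There $g$ is analytic, and for $d<1/3$,
$$
\ln|g^*(x)|\sim-\frac{\pi d}{2(1-2d)}\,|x|\qquad\text{as }|x|\to\infty .
$$
The constant depends on the coefficients only through $d$. For all $d<1/2$, the mean integrated squared error (MISE) of the estimator of CDT is then $n^{-\min\{d/(1-d),\,1-2d\}+o(1)}$.

In the work on volatility density estimation that we know, the smoothness of the target is a hypothesis: see van Es {\it et al.}~(2005), CDT, Butucea and Comte (2009) and Brenner Miguel (2022). As for the law of $\sigma_t^2$ itself, its upper tail is well understood for GARCH (Basrak {\it et al.}~2002), and Truquet (2016, Lemma 2) shows that its density is bounded when $a_1,a_2>0$. We know of no earlier determination of the decay of $g^*$. Kulik (2008) studies deconvolution under long memory, and finds that for supersmooth errors the memory does not affect the optimal bandwidth. In Model (\ref{model}) it does, because it also determines $g$.

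The decay of $g^*$ turns out to be governed by the probability that $\sigma_t^2$ is close to its minimum. Such small deviations are classical for weighted sums of independent variables (Dunker {\it et al.}~1998), and for $a>0$ we find the same exponents as in that setting. For $a=0$ the exponent is different. In that case $\sigma_t^2$ is also the limiting partition function of a disordered pinning model (see Lacoin 2010). Concentration inequalities give upper bounds for the lower tails of such partition functions (Caravenna {\it et al.}~2017). Theorem \ref{small} gives an equivalent of the logarithm of the tail.

Section 2 presents the models and the results on the Laplace transform of $\sigma_t^2$. Section 3 recalls the estimators. The smoothness of $g$ and the rates are stated in Section 4, and Section 5 contains the proofs.

\section{The models and their Laplace transforms}

\subsection{Models and examples}
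Put $\xi_t=\eta_t^2$ and $\cF_t=\sigma(\xi_i,i\leq t)$. We only consider solutions for which $\sigma_t^2$ is $\cF_{t-1}$-measurable, and we write $\mu=\E(\sigma_t^2)$. Let $u_0=1$ and $u_j=\sum_{i=1}^ja_iu_{j-i}$.

The first family of models has a positive intercept:
\begin{itemize}
\item[(P)] $a>0$ and $0<\sum_ja_j<1$.
\end{itemize}
There is then a unique stationary solution with finite mean (Giraitis {\it et al.}~2000). We single out three subcases.
\begin{itemize}
\item[(P1)] Exactly $p$ of the $a_j$'s are nonzero, as in ARCH$(p)$.
\item[(P2)] $a_j^{1/j}\to\rho\in(0,1)$. This holds for GARCH$(p,q)$ with positive coefficients. For GARCH$(1,1)$, $\rho$ is the coefficient of $\sigma_{t-1}^2$.
\item[(P3)] $a_j\sim cj^{-1-d}$ for some $c,d>0$.
\end{itemize}
The second family is integrated:
\begin{itemize}
\item[(I)] $a=0$, $\sum_ja_j=1$, all the $a_j$'s are positive, $a_j\sim cj^{-1-d}$ with $c>0$ and $0<d<1/2$, and $2\sum_{j\geq1}u_j^2<1$.
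\end{itemize}
Giraitis {\it et al.}~(2018) prove that the last inequality is necessary and sufficient for the existence of a nonzero stationary solution with $\E(Y_t^4)<\infty$. There is one such solution for each $\mu>0$, these solutions are proportional, and
\begin{equation}\label{bilin}
\sigma_t^2=\mu+\sum_{j\geq1}u_j(\xi_{t-j}-1)\sigma_{t-j}^2\qquad\text{in }\mathbb L^2 .
\end{equation}
Since $a_j\sim cj^{-1-d}$, the renewal theorem of Doney (1997, Theorem B) gives
\begin{equation}\label{doney}
u_j\sim c_*j^{d-1},\qquad c_*=d\sin(\pi d)/(\pi c).
\end{equation}
The standard example is the FIGARCH$(0,d,0)$ model of Baillie {\it et al.}~(1996) with zero intercept, for which $\sum a_jz^j=1-(1-z)^d$. It satisfies (I) when $\Gamma(1-2d)<\frac32\Gamma(1-d)^2$, in particular for all $d\leq1/3$.

In both families, $\E(\sigma_0^2\mid\xi_{-1},\dots,\xi_{-n})$ is obtained by running (\ref{model}) from the initial values $Y_t^2=\mu$, $t<-n$. It is thus a polynomial with nonnegative coefficients. By martingale convergence,
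\begin{equation}\label{monot}
\sigma_t^2=\Sigma(\xi_{t-1},\xi_{t-2},\dots)\quad\text{for a nondecreasing function }\Sigma .
\end{equation}
Also $\sigma_t^2>0$ almost surely. Under (I) this is because $\sigma_t^2=0$ forces all earlier $Y_i$'s to vanish, which contradicts the ergodic theorem. If $j$ is the first index with $a_j>0$, conditioning on $\cF_{t-j-1}$ shows that $g$ exists.

\subsection{Small values of the volatility}
For $\lambda\geq0$, let
$$
\Phi(\lambda)=-\ln\E\exp\{-\lambda(\sigma_0^2-a)\},\qquad
\Lambda_\ell(\lambda)=-\ln\E\exp\Big\{-\lambda\sum_{t=1}^\ell Y_t^2\Big\}.
$$

\begin{prop}\label{lapP}
Under (P) or (I),
\begin{equation}\label{sandwich}
\frac12\sum_j\ln(1+2aa_j\lambda)\leq\Phi(\lambda)\leq\frac12\sum_j\ln(1+2\mu a_j\lambda).
\end{equation}
As $\lambda\to\infty$, we have $\Phi(\lambda)=\frac p2\ln\lambda+O(1)$ under (P1), and $\Phi(\lambda)\sim(\ln\lambda)^2/(4\ln(1/\rho))$ under (P2). Under (P3), the limit $\Lambda=\lim\Lambda_\ell/\ell$ exists and
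$$
\Phi(\lambda)\sim K_0\lambda^{1/(1+d)},\qquad K_0=\int_0^\infty\Lambda(cs^{-1-d})\,ds\in(0,\infty).
$$
\end{prop}

Under (I) neither bound in (\ref{sandwich}) has the right order.

\begin{thm}\label{small}
Under (I), there exists $K\in(0,\infty)$ such that
$$
\Phi(\lambda)\sim K\lambda^{(1-2d)/(1-d)}\qquad\text{as }\lambda\to\infty.
$$
\end{thm}

By de Bruijn's Tauberian theorem (Bingham {\it et al.}~1987, Theorem 4.12.9), this is equivalent to $\ln\PP(\sigma_t^2\leq v)\sim-K'v^{-(1-2d)/d}$ as $v\to0$, for some $K'\in(0,\infty)$. The proof identifies $K$ through a control problem for a fractional Volterra equation.

The exponent can be guessed as follows. The lags beyond $N$ contribute about $N^{-d}$ to $\sigma_0^2$. To reduce the squared returns at distance of order $N$ by a constant factor, it is enough to shrink each $\xi_t$ by a proportion $N^{-d}$, because the feedback accumulates these changes. The entropy cost is $N^{1-2d}$, and one then minimizes $\lambda N^{-d}+N^{1-2d}$.

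\subsection{Analytic continuation}
To pass from $\Phi$ to $g^*$ we need complex values of $\lambda$. A law on $[0,\infty)$ is a generalized gamma convolution (GGC) if its Laplace exponent is the sum of a nonnegative linear term and of an integral of the form (\ref{thorin}) below. This class is closed under weak limits (Bondesson 1992, Chapter 3).

\begin{prop}\label{ggc}
Under (P) or (I), there is a positive measure $U$ on $(0,\infty)$ such that
\begin{equation}\label{thorin}
\Phi(\lambda)=\int\ln(1+\lambda/t)\,U(dt).
\end{equation}
\end{prop}

For GARCH$(1,1)$ this follows by iterating the theorem of Bondesson (2015) that products of independent GGC variables are GGC; compare Behme and Bondesson (2017, Proposition 9). Kloster (2026) gives a related closure property on the real line. Proposition \ref{ggc} is only a tool here and we claim no priority for it. For lack of a reference covering (\ref{model}), it is proved at the end of the paper.

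\section{The estimators}

Let $\|\cdot\|$ be the norm of $\mathbb L^2(\mathbb R)$. The density $f_\varepsilon$ of $\varepsilon_t$ satisfies $|f_\varepsilon^*(x)|^2=1/\cosh(\pi x)$. For an integer $m\geq1$, define $g_m$ and $\hat g_m$ through their Fourier transforms:
$$
g_m^*(x)=g^*(x)\ind_{|x|\leq\pi m},\qquad
\hat g_m^*(x)=\frac1n\sum_{t=1}^n\frac{e^{ixZ_t}}{f_\varepsilon^*(x)}\,\ind_{|x|\leq\pi m}.
$$
These are the minimum contrast estimators of CDT, without the truncation of the sine cardinal expansion ($k_n=\infty$ in their notation). Put
$$
\Delta(m)=\frac1{2\pi}\int_{-\pi m}^{\pi m}\frac{dx}{|f_\varepsilon^*(x)|^2}=\frac{\sinh(\pi^2m)}{\pi^2},\qquad
\pen(m)=c_{\rm pen}\frac{m\Delta(m)}n ,
$$
and $m_n=\lfloor\pi^{-2}\ln n\rfloor$. The adaptive estimator is
$$
\tilde g=\hat g_{\hat m},\qquad \hat m=\arg\min_{1\leq m\leq m_n}\big\{-\|\hat g_m\|^2+\pen(m)\big\}.
$$
We allow any constant $c_{\rm pen}>64\pi^2$, which includes the one prescribed by CDT. The estimator uses no information on $a$, $(a_j)$ or $\mu$.

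\section{Smoothness and density estimation bounds}

\subsection{Decay of the Fourier transform of $g$}

\begin{thm}\label{decay}
Let $x\to+\infty$. Under (P),
\begin{equation}\label{general}
\ln|g^*(x)|=-\re\Phi(ix/a)+O\big(\Phi(x/a)^2/x\big)+o(1),
\end{equation}
and in particular $\ln|g^*(x)|=o(x)$. Moreover:
\begin{enumerate}
\item Under (P1), $|g^*(x)|\asymp x^{-p/2}$.
\item Under (P2), $\ln|g^*(x)|\sim-(\ln x)^2/(4\ln(1/\rho))$.
\item Under (P3), $\ln|g^*(x)|\sim-bx^r$, with $r=1/(1+d)$ and $b=K_0a^{-r}\cos(\pi r/2)$.
\item Under (I) with $d<1/3$,
$$\ln|g^*(x)|\sim-\frac{\pi d}{2(1-2d)}\,x .$$
\item Under (I) with $d\geq1/3$, $\limsup x^{-1}\ln|g^*(x)|\leq-\pi/2$.
\end{enumerate}
\end{thm}

Under (P1), Condition (\ref{class}) with $r=0$ holds exactly for $s<(p-1)/2$. So the assumption $g\in\mathbb L^2$ of CDT excludes the Gaussian ARCH$(1)$ model. In cases (3) and (4), the theorem gives the critical values of $r$ and $b$ in (\ref{class}). Under (I), $g$ extends analytically to the strip $|\im z|<\frac\pi2\min\{d/(1-2d),1\}$. We have not determined the exact constant in case (5), but it plays no role in the rates below.

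\subsection{Exact rates}

\begin{thm}\label{rates}
Let $\mathcal R_n$ denote either $\E\|\tilde g-g\|^2$ or the oracle risk $\E\inf_{m\geq1}\|\hat g_m-g\|^2$. Under (I),
\begin{equation}\label{rateI}
\mathcal R_n=n^{-\min\{d/(1-d),\;1-2d\}+o(1)} .
\end{equation}
Under (P1) with $p\geq2$, (P2) or (P3), $\mathcal R_n$ is given by Table \ref{tab}.
\end{thm}

\begin{table}[ht]
\caption{Exact behaviour of the MISE. In the third row, $r$ and $b$ are those of Theorem \ref{decay}(3).}\label{tab}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{ll}\hline
Model&$\mathcal R_n$\\\hline
(P1), $p\geq2$&$\asymp(\ln n)^{1-p}$\\
(P2)&$\exp\{-(1+o(1))(\ln\ln n)^2/(2\ln(1/\rho))\}$\\
(P3)&$\exp\{-(2b+o(1))(\pi^{-1}\ln n)^r\}$\\
(I), $d\leq1-1/\sqrt2$&$n^{-d/(1-d)+o(1)}$\\
(I), $d\geq1-1/\sqrt2$&$n^{-(1-2d)+o(1)}$\\\hline
\end{tabular}
\end{table}

These are two-sided statements about each individual model. For any model satisfying (P), the MISE of $\tilde g$ is at least $\|g-g_{m_n}\|^2\geq n^{-o(1)}$, so a polynomial rate is impossible. The upper bound in (\ref{rateI}) is not a consequence of the adaptive bound of CDT, which requires weak dependence.

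Memory has two opposite effects in (\ref{rateI}). It smooths $g$, and it slows down the convergence of time averages. The best exponent, $\sqrt2-1$, is reached at $d=1-1/\sqrt2$. The second effect cannot be avoided by any method.

\begin{prop}\label{lower}
Fix coefficients satisfying (I). There is $c_0>0$ such that, for all $n$ and every estimator $\check g$ based on $Y_1,\dots,Y_n$,
$$\sup_{1\leq\mu\leq2}\E\|\check g-g\|^2\geq c_0\,n^{-(1-2d)}.$$
The same bound holds with $g_1$ in place of $g$.
\end{prop}

Thus, for $d\geq1-1/\sqrt2$, the estimator $\tilde g$ has the optimal exponent even in the one-parameter model where only $\mu$ is unknown. In the other cases we make no claim about estimators that use the form of (\ref{model}).

\section{Proofs}

The letter $C$ denotes constants which may change from line to line. For $F\geq0$, put $\cL(F)=-\ln\E(e^{-F})$. Call a random variable increasing if it is a nondecreasing function of $(\xi_t)$. By (\ref{monot}), $\sigma_t^2$ and $Y_t^2$ are increasing. Harris's inequality says that increasing variables are nonnegatively correlated. With Jensen's inequality, it gives
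\begin{equation}\label{harris}
\cL\Big(\sum_iF_i\Big)\leq\sum_i\cL(F_i),\qquad \cL(F_i)\leq\E(F_i),
\end{equation}
for increasing $F_i\geq0$. If $H$ denotes relative entropy, the Gibbs variational principle reads
\begin{equation}\label{gibbs}
\cL(F)\leq H(Q|\PP)+\E_Q(F),\quad\text{with equality if }dQ/d\PP\propto e^{-F}.
\end{equation}
The relative entropy of the law of $s\xi_0$ with respect to that of $\xi_0$ is $\mathsf h(s)=(s-1-\ln s)/2$. So is that of $\mathcal N(0,s)$ with respect to $\mathcal N(0,1)$.

\subsection{Proof of Proposition \ref{lapP}}
The lower bound in (\ref{sandwich}) comes from $Y_t^2\geq a\xi_t$. The upper bound comes from (\ref{harris}) and
$$\cL(\theta Y_t^2)=-\ln\E(1+2\theta\sigma_t^2)^{-1/2}\leq\tfrac12\ln(1+2\mu\theta).$$
The statements for (P1) and (P2) follow by evaluating the two sums.

Assume (P3). Let $(\underline Y_t,\underline\sigma_t)_{t\geq1}$ follow (\ref{model}) with the same noise, starting from $\underline Y_t=0$ for $t\leq0$. The differences $Y_t^2-\underline Y_t^2$ are nonnegative and increasing, and
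\begin{equation}\label{restart}
\E(Y_t^2-\underline Y_t^2)=\E(\sigma_t^2-\underline\sigma_t^2)=a\sum_{j\geq t}u_j\longrightarrow0 .
\end{equation}
Define $\underline\Lambda_\ell$ from $\underline Y$ as $\Lambda_\ell$ is defined from $Y$. As above,
$$\tfrac12\ln(1+2a\theta)\leq\underline\Lambda_\ell(\theta)/\ell\leq\Lambda_\ell(\theta)/\ell\leq\tfrac12\ln(1+2\mu\theta).$$
By (\ref{harris}), $\Lambda_\ell$ is subadditive in $\ell$, so $\Lambda$ exists. By (\ref{harris}) and (\ref{restart}), $\Lambda_\ell(\theta)-\underline\Lambda_\ell(\theta)=o(\ell)$.

Cut the lags into consecutive blocks $I$ of length $\ell$. Restarting the recursion from zero in each block decreases the $Y_t^2$'s and makes the blocks independent. Together with (\ref{harris}), this gives
$$
\sum_I\underline\Lambda_\ell\big(\lambda\min_{j\in I}a_j\big)\leq\Phi(\lambda)\leq\sum_I\Lambda_\ell\big(\lambda\max_{j\in I}a_j\big).
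$$
Divide by $\lambda^{1/(1+d)}$. By dominated convergence, the two sides tend to the integrals over $s>0$ of $\underline\Lambda_\ell(cs^{-1-d})/\ell$ and $\Lambda_\ell(cs^{-1-d})/\ell$. Both integrals tend to $K_0$ as $\ell\to\infty$. \qed

\subsection{Proof of Theorem \ref{small}}\label{proofsmall}
By scaling we take $\mu=1$. Put
$$r=\frac{1-2d}{1-d},\qquad N=\lambda^{1/(1-d)},\qquad\kappa=\E(\sigma_t^4),$$
so that $\lambda^r=N^{1-2d}$. We first show that only the lags of order $N$ matter. We then treat these lags by the entropy method for large deviations of Dupuis and Ellis (1997).

\medskip
\noindent{\bf Step 1. Short and long lags.}
There is $C_0$ such that $a_{j+l}\leq C_0a_j$ for all $j\geq1$, $l\geq0$. Hence $\sigma_t^2\leq\sum_{j<t}a_jY_{t-j}^2+C_0\sigma_1^2$ for $t\geq1$. Work conditionally on $\cF_0$, and let $Q$ be the law under which $\xi_1,\dots,\xi_\ell$ are divided by $1+\beta$, for some $\beta>0$. By induction, $\E_Q(Y_t^2|\cF_0)\leq C_0\sigma_1^2/\beta$ for $1\leq t\leq\ell$. Also $\mathsf h(1/(1+\beta))\leq\beta^2/4$. So (\ref{gibbs}) gives
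$$\E\Big(\exp\Big\{-\theta\sum_{t=1}^\ell Y_t^2\Big\}\Big|\cF_0\Big)\geq\exp\{-\ell\beta^2/4-C_0\theta\ell\sigma_1^2/\beta\}.$$
Taking expectations,
\begin{equation}\label{block}
\Lambda_\ell(\theta)\leq\ell\beta^2/4+\Phi(C_0\theta\ell/\beta).
\end{equation}

For $M>0$, let $V_{\leq M}=\sum_{j\leq M}a_jY_{-j}^2$ and $V_{>M}=\sigma_0^2-V_{\leq M}$. Split $(0,M]$ into the intervals $(M_i/2,M_i]$, where $M_i=2^{-i}M$. On the $i$-th interval, apply (\ref{block}) with $\theta=C\lambda M_i^{-1-d}$ and $\beta=A2^{\gamma i}M_i^{-d}$, where $\gamma=(1-2d)/4$ and $A>0$. By (\ref{harris}), with $C$ independent of $A$, $M$ and $\lambda$,
\begin{equation}\label{ends}
\cL(\lambda V_{\leq M})\leq CA^2M^{1-2d}+\sum_{i\geq0}\Phi\Big(\frac{C\lambda}{A2^{\gamma i}}\Big),\qquad
\cL(\lambda V_{>M})\leq C\lambda M^{-d}.
\end{equation}
Take $M=N$, and $A$ so large that $\sum_i(C2^{-\gamma i}/A)^r\leq1/2$. The quantity $q(R)=\sup_{0<\lambda\leq R}\lambda^{-r}\Phi(\lambda)$ is finite because $\Phi(\lambda)\leq\lambda$. By (\ref{harris}) and (\ref{ends}), $q(R)\leq C(1+A^2)+q(R)/2$. Therefore $\Phi(\lambda)\leq C\lambda^r$ for all $\lambda$.

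Insert this bound in (\ref{ends}), now with $A=\delta^{-\gamma}$ and $0<\delta<1$:
\begin{equation}\label{negl}
\cL(\lambda V_{\leq\delta N})+\cL(\lambda V_{>N/\delta})\leq C(\delta^{2\gamma}+\delta^{r\gamma}+\delta^d)\lambda^r .
\end{equation}
Let $f(s)=c|s|^{-1-d}\ind_{[-1/\delta,-\delta)}(s)$ and
$$F_N=N^{-2d}\sum_{t\leq0}f(t/N)Y_t^2 .$$
For $\delta N<j\leq N/\delta$, we have $\lambda a_j=(1+o(1))N^{-2d}f(-j/N)$ uniformly. The factor $1+o(1)$ is harmless, since $\theta\mapsto\cL(\theta F_N)$ is nondecreasing and concave. In the next steps we prove that
\begin{equation}\label{middle}
N^{2d-1}\cL(F_N)\longrightarrow J_\delta\in(0,\infty).
\end{equation}
By (\ref{harris}) and (\ref{negl}), the lower and upper limits of $\lambda^{-r}\Phi(\lambda)$ then both lie between $J_\delta$ and $J_\delta+C(\delta^{2\gamma}+\delta^{r\gamma}+\delta^d)$. This proves the theorem, with $K=\lim_{\delta\to0}J_\delta$.

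\medskip
\noindent{\bf Step 2. The limit problem.}
From now on all times are nonpositive. Put $k(s)=c_*s^{d-1}\ind_{s>0}$, $\omega(s)=(1+|s|)^{d-1}$, and
$$\cK_\psi v(s)=\int_{-\infty}^sk(s-s')\psi(s')v(s')\,ds' .$$
Note that $\omega\in\mathbb L^2$ and $\cK_\omega1(s)=C(1+|s|)^{2d-1}$. For any $B>0$, we can therefore cut $(-\infty,0]$ into finitely many intervals on each of which $\cK_{B\omega}$, acting on bounded functions, has norm at most $1/2$. The operator is triangular with respect to this partition, so
\begin{equation}\label{neumann}
\sum_{l\geq0}\|\cK_{B\omega}^l\|_{\infty\to\infty}<\infty .
\end{equation}
Call $\psi$ a control if it is measurable and $0\leq\psi\leq B\omega$ for some $B$. By (\ref{neumann}), the equation $v=1-\cK_\psi v$ then has a unique bounded solution $v_\psi$, with a bound depending only on $B$. Define
\begin{equation}\label{J}
J_\delta=\inf_{\psi\text{ control}}\Big\{\frac1{4\kappa}\int\psi^2+\int fv_\psi\Big\}.
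\end{equation}

We need a continuity property. Let $\psi$ be a control, and let $\psi_l$ be possibly random controls with a common $B$. Then
\begin{equation}\label{cont}
\E|\psi_l-\psi|\to0\text{ a.e.}\quad\Longrightarrow\quad\sup_s\E|v_{\psi_l}(s)-v_\psi(s)|\to0 .
\end{equation}
Indeed, $v_{\psi_l}-v_\psi=-\cK_{\psi_l}(v_{\psi_l}-v_\psi)+\cK_{\psi-\psi_l}v_\psi$. The last term tends to zero in mean, uniformly in $s$, by H\"older's inequality: $k\in\mathbb L^\alpha+\mathbb L^2$ for some $\alpha\in(1,2)$, while $\E|\psi_l-\psi|\to0$ in every $\mathbb L^{\alpha'}$ with $2\leq\alpha'<\infty$. Now use (\ref{neumann}). In particular, (\ref{J}) may be restricted to continuous controls with compact support.

The discrete counterpart of a control is the following. A {\it perturbation of size $B$} is a pair of sequences $(\xi_t)$, $(\xi_t')$, adapted to a filtration $(\mathcal G_t)$, such that:
\begin{itemize}
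\item[-] $\xi_t$ is $\chi_1^2$-distributed and independent of $\mathcal G_{t-1}$, and $0\leq\xi_t'\leq\xi_t$;
\item[-] the law of $(\xi_t')$ is absolutely continuous with respect to that of $(\xi_t)$;
\item[-] $\beta_t:=\E(\xi_t-\xi_t'|\mathcal G_{t-1})\leq BN^{-d}\omega(t/N)S_t$.
\end{itemize}
Here $S_t=\Sigma(\xi_{t-1},\dots)$. We also put $S_t'=\Sigma(\xi_{t-1}',\dots)$, so that $S_t'\leq S_t$.

Cut the nonpositive integers into blocks of length $\ell=\lceil N^{d/2}\rceil$, and let $I(s)$ be the block containing $\lceil Ns\rceil$. Set $\phi_t=N^d\beta_tS_t$, $\kappa_I=\ell^{-1}\sum_{t\in I}S_t^2$, and
\begin{equation}\label{psiN}
\bar\phi(s)=\frac1\ell\sum_{t\in I(s)}\phi_t,\qquad\psi_N(s)=\bar\phi(s)\min\{1,\kappa/\kappa_{I(s)}\}.
\end{equation}
For large $N$, $\bar\phi(s)\leq2B\omega(s)\kappa_{I(s)}$. This bound and the Cauchy--Schwarz inequality on each block give
\begin{equation}\label{energy}
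\psi_N\leq2B\kappa\omega,\qquad\int\psi_N^2\leq\kappa N^{2d-1}\sum_t\beta_t^2 .
\end{equation}
By Lemma \ref{homog}, for any family of perturbations of fixed size,
\begin{equation}\label{cost}
\frac1N\sum_tf(t/N)\E(\xi_t'S_t')-\E\int fv_{\psi_N}\longrightarrow0 .
\end{equation}

\medskip
\noindent{\bf Step 3. Lower bound in (\ref{middle}).}
Let $dQ/d\PP\propto e^{-F_N}$ and $G_t=-\ln\E(e^{-F_N}|\cF_t)$. Given $\cF_{t-1}$, the variable $F_N$ is a polynomial in $\xi_t,\dots,\xi_0$ with nonnegative coefficients, affine in each variable. Write $\partial_t$ for the derivative in $\xi_t$. Harris's inequality in the variables $\xi_{t+1},\dots,\xi_0$ gives
$$
0\leq\partial_tG_t=\frac{\E(e^{-F_N}\partial_tF_N|\cF_t)}{\E(e^{-F_N}|\cF_t)}\leq\E(\partial_tF_N|\cF_t)=:\theta_t .
$$
Since $\E(\partial_tY_{t+j}^2|\cF_t)=u_j\sigma_t^2$, it follows from (\ref{doney}) that
$$\theta_t=N^{-2d}\sigma_t^2\sum_{j\geq0}u_jf((t+j)/N)\leq CN^{-d}\omega(t/N)\sigma_t^2 .$$
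Under $Q$, the conditional law $Q_t$ of the $t$-th coordinate given the past has density proportional to $e^{-G_t}$ with respect to $\chi_1^2$. By comparison of likelihood ratios, $Q_t$ lies stochastically between $\chi_1^2/(1+2\theta_t)$ and $\chi_1^2$.

Under $Q$, rename the coordinates $\xi_t'$. Let $\xi_t$ be the image of $\xi_t'$ by the increasing map that sends $Q_t$ to $\chi_1^2$. Then $\xi_t\geq\xi_t'$, the variable $\xi_t$ is independent of the past, and $\beta_t\leq2\theta_t\leq2CN^{-d}\omega(t/N)S_t'$. We have thus built a perturbation whose size does not depend on $N$.

A $\chi^2_1$ variable $\xi$ satisfies $\ln\E e^{-\theta(\xi-1)}\leq\theta^2$ for $\theta\geq0$. Hence $H(Q_t|\chi_1^2)\geq\sup_{\theta\geq0}(\theta\beta_t-\theta^2)=\beta_t^2/4$. The equality case in (\ref{gibbs}) and the chain rule for entropy give
$$\cL(F_N)\geq\E_Q(F_N)+\frac14\sum_t\E_Q(\beta_t^2).$$
By (\ref{energy}) and (\ref{cost}),
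$$N^{2d-1}\cL(F_N)\geq\E_Q\Big(\frac1{4\kappa}\int\psi_N^2+\int fv_{\psi_N}\Big)-o(1)\geq J_\delta-o(1).$$

\medskip
\noindent{\bf Step 4. Upper bound in (\ref{middle}).}
Let $\psi$ be a continuous control with compact support. Put
$$\beta_t=\kappa^{-1}N^{-d}\psi(t/N)\min\{S_t,N^{d/2}\},\qquad\xi_t'=(1-\beta_t)\xi_t .$$
Only finitely many coordinates are changed, and $\sup_t\beta_t\leq CN^{-d/2}$. For large $N$ this is a perturbation of fixed size, and the two sequences generate the same filtration. The law $Q$ of $(\xi_t')$ therefore satisfies
$$N^{2d-1}H(Q|\PP)=N^{2d-1}\sum_t\E\,\mathsf h(1-\beta_t)\longrightarrow\frac1{4\kappa}\int\psi^2 .$$
By the ergodic theorem for $(S_t^2)$, $\E|\psi_N(s)-\psi(s)|\to0$ for each $s$. By (\ref{cont}) and (\ref{cost}), $N^{2d-1}\E_Q(F_N)\to\int fv_\psi$. Now (\ref{gibbs}) gives $\limsup N^{2d-1}\cL(F_N)\leq J_\delta$.

It remains to check that $J_\delta>0$. For $\psi$ as above, Lemma \ref{homog} and (\ref{cont}) show that $v_\psi$ is a limit of ratios $S_t'/S_t$, so $0\leq v_\psi\leq1$. Hence $\int fv_\psi$ is nonnegative and at least $\int f-\int f\,\cK_\psi1\geq\int f-C\|\psi\|$. The expression in (\ref{J}) is thus bounded away from zero. \qed

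\subsection{Proof of Theorem \ref{decay}}
Put $\Psi(\lambda)=a\lambda+\Phi(\lambda)$. By (\ref{thorin}), $\Psi$ is holomorphic on $\Omega=\mathbb C\setminus(-\infty,0]$. Since $|t+ye^{i\theta}|\geq(t+y)\cos(\theta/2)$ for $t,y>0$,
\begin{equation}\label{sector}
|\Psi'(ye^{i\theta})|\leq\frac{\Psi'(y)}{\cos(\theta/2)},\qquad|\Psi(ye^{i\theta})|\leq\frac{\Psi(y)}{\cos(\theta/2)} .
\end{equation}
The same bounds hold for $\Phi$.

Under (P), let $\alpha=1$ and $\lambda_x=x/a$. Under (I), let $\alpha=(1-2d)/(1-d)$ and $\lambda_x=(x/K)^{1/\alpha}$. By (\ref{sandwich}) and Theorem \ref{small}, $\Psi_x(w):=\Psi(\lambda_xw)/x$ tends to $w^\alpha$ for $w>0$. By (\ref{sector}) and Vitali's theorem, the convergence is uniform on each set $\{|w|\leq R,\ |\arg w|\leq\theta\}$ with $\theta<\pi$.

Since $\Psi'(\lambda)e^{-\Psi(\lambda)}=\E(\sigma_0^2e^{-\lambda\sigma_0^2})$, Fubini's theorem gives
\begin{equation}\label{mellin}
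\Gamma(1+ix)g^*(-x)=\int_0^\infty\lambda^{ix}\Psi'(\lambda)e^{-\Psi(\lambda)}d\lambda
=x\lambda_x^{ix}\int_0^\infty\Psi_x'(w)e^{xh_x(w)}dw,
\end{equation}
where $h_x(w)=i\ln w-\Psi_x(w)$ tends to $h(w)=i\ln w-w^\alpha$. By (\ref{sector}), the path may be deformed in $\Omega$ so as to leave $0$ along any ray, and the integral of $|\Psi_x'|$ over a bounded part of this ray stays bounded. The part $[R,\infty)$ of the path contributes at most $e^{-x\Psi_x(R)}$ to the right side of (\ref{mellin}). Recall also that $|\Gamma(1+ix)|\sim\sqrt{2\pi x}\,e^{-\pi x/2}$.

\medskip
\noindent{\bf Case $\alpha>1/2$.}
In the variable $y=\alpha w^\alpha$, we have $\re h=-(\arg y+\re y)/\alpha$. The function $h$ has a saddle point $w_0$, corresponding to $y=i$, where
$$\re h(w_0)=-\frac\pi{2\alpha},\qquad|h''(w_0)|=\frac\alpha{|w_0|^2},\qquad|\alpha w_0^{\alpha-1}|=\frac1{|w_0|}.$$
In the $y$-plane, take the polygonal path with vertices $0$, $i-(1+i)\delta$, $2+3i$, $2$, $+\infty$. For small $\delta>0$ it lies in $\{|\arg y|<\pi\alpha\}$, so it comes from a path in $\Omega$. On the second side, $y=i+(1+i)s$ and
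$$\frac{\mathrm d}{\mathrm ds}(\arg y+\re y)=\frac{2s(1+s)}{s^2+(1+s)^2}.$$
On the first side, $\arg y+\re y$ is at least its value at the second vertex. On the last two sides it is at least $2>\pi/2$. Thus $\re h$ has a strict, nondegenerate maximum on the path at $w_0$.

For large $x$, $h_x$ has a single critical point $w_x$ near $w_0$, and $w_x\to w_0$. Translate a short fixed piece of the path around $w_0$ by $w_x-w_0$, and reconnect its ends. The rest of the path is exponentially negligible. On the translated piece, Laplace's method applies, since $h_x$ and $\Psi_x'$ converge uniformly with their derivatives. We obtain
\begin{equation}\label{saddle}
|g^*(x)|=(\alpha^{-1/2}+o(1))\exp\{x(\pi/2+\re h_x(w_x))\}.
\end{equation}
Under (I), $\alpha>1/2$ means $d<1/3$, and $1/\alpha-1=d/(1-2d)$. This proves (4).

Under (P), $h_x-h=O(\epsilon_x)$ near $w_0=i$, where $\epsilon_x=\Phi(x/a)/x\to0$. Hence $w_x=i+O(\epsilon_x)$ and $h_x(w_x)=h_x(i)+O(\epsilon_x^2)$, and (\ref{saddle}) becomes (\ref{general}). Under (P1), the total mass of $U$ is $\lim\lambda\Phi'(\lambda)=p/2$. So $\Phi(x)-\re\Phi(ix)$ is bounded, which gives (1). Under (P2) and (P3), $\Phi$ is regularly varying, with index $r=0$ and $r=1/(1+d)$ respectively. Vitali's theorem gives $\Phi(ix)/\Phi(x)\to e^{i\pi r/2}$, and (2) and (3) follow.

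\medskip
\noindent{\bf Case $\alpha\leq1/2$.}
Fix $\theta\in(0,\pi)$, and $R$ with $R^\alpha\cos(\alpha\theta)\geq\pi$. Follow the segment $[0,Re^{i\theta}]$, then the circular arc down to $R$, then $[R,\infty)$. On this path $\re h\leq-\theta$. Hence $\limsup x^{-1}\ln|g^*(x)|\leq\pi/2-\theta$, and (5) follows. \qed

\subsection{Proof of Proposition \ref{lower}}
Let $(Y_t)$ be the solution with $\mu=1$. Put $\delta=n^{d-1/2}$, $w_t=\min\{1,(1+t/n)_+\}$ and $Y_t'=(1+\delta w_t)^{1/2}Y_t$. Then $Y_t'=Y_t$ for $t\leq-n$, while $(Y_1',\dots,Y_n')$ is distributed as a sample from the solution with $\mu=1+\delta$.

Given its past, $Y_t'$ is centered Gaussian with variance $(1+\delta w_t)\sigma_t^2$. For the same past, Model (\ref{model}) prescribes the variance $\sum_ja_j(Y_{t-j}')^2$. The ratio $s_t$ of the first variance to the second satisfies
$$1\leq s_t\leq1+\delta T_t/\sigma_t^2,\qquad T_t=\sum_ja_j\min\{j/n,1\}Y_{t-j}^2 .$$
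By Minkowski's inequality, $\E(T_t^2)\leq Cn^{-2d}$. By Theorem \ref{small}, $\E(\sigma_t^{-4})=\int_0^\infty\lambda e^{-\Phi(\lambda)}d\lambda$ is finite. By Harris's inequality, $\E(T_t^2\sigma_t^{-4})\leq\E(T_t^2)\E(\sigma_t^{-4})$. Since $\mathsf h(s)\leq(s-1)^2/4$ for $s\geq1$, the relative entropy between the two samples is at most
$$\sum_{-n<t\leq n}\E\,\mathsf h(s_t)\leq C\delta^2n^{1-2d}=C.$$
The two densities differ by a translation of $\ln(1+\delta)$. Their squared distance, even restricted to the frequencies $|x|\leq\pi$, is therefore at least $\delta^2/C$. The two-point bound (Tsybakov 2009, Theorem 2.2) concludes the proof. \qed

\subsection{Proof of Theorem \ref{rates}}
Put $\mathsf B_m=\|g-g_m\|^2$ and $e_m=\|\hat g_m-g_m\|^2$, so that $\|\hat g_m-g\|^2=\mathsf B_m+e_m$. Write $\hat g_m-g_m=\mathsf M_m+\mathsf E_m$, where, on $[-\pi m,\pi m]$,
$$
\mathsf M_m^*(x)=\frac1n\sum_{t=1}^ne^{ixX_t}\Big(\frac{e^{ix\varepsilon_t}}{f_\varepsilon^*(x)}-1\Big),\qquad
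\mathsf E_m^*(x)=\frac1n\sum_{t=1}^ne^{ixX_t}-g^*(x).
$$
The function $n\mathsf M_m$ is a sum of martingale differences in $\mathbb L^2(\mathbb R)$, with squared norms at most $4\Delta(m)$. Orthogonality and the Hoeffding inequality in Hilbert spaces (Pinelis 1994, Theorem 3.5) give
\begin{equation}\label{pinelis}
\E\|\mathsf M_m\|^2=\frac{\Delta(m)-m}n\geq\frac{\Delta(m)}{2n},\qquad
\PP\Big(\|\mathsf M_m\|^2\geq y\frac{\Delta(m)}n\Big)\leq2e^{-y/8}.
\end{equation}
By Lemma \ref{cov}, $\E\|\mathsf E_{m_n}\|^2\leq C(\ln n)^3n^{-\tau}$, where $\tau=1-2d$ under (I), and $\tau>0$ in the other cases. It is enough to bound the risk of $\tilde g$ from above and the oracle risk from below.

\medskip
\noindent{\bf Upper bounds.}
Let $W=\max_{m\leq m_n}(e_m-\pen(m)/4)_+$. Since $c_{\rm pen}>64\pi^2$, (\ref{pinelis}) gives
$$\E(W)\leq2\E\|\mathsf E_{m_n}\|^2+\frac{32}n\sum_{m\geq1}\Delta(m)e^{-c_{\rm pen}m/64}\leq C(\ln n)^3n^{-\tau}.$$
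Fix $m\leq m_n$. If $\hat m\leq m$, the definition of $\hat m$ gives $\|\hat g_m-\tilde g\|^2\leq\pen(m)$. If $\hat m>m$, it gives
$$4(e_{\hat m}-W)\leq\pen(\hat m)\leq\pen(m)+\|\tilde g-\hat g_m\|^2\leq\pen(m)+2e_{\hat m}+2\mathsf B_m .$$
In both cases $\|\tilde g-g\|^2\leq2\mathsf B_m+3\pen(m)+2W$. Therefore
$$\E\|\tilde g-g\|^2\leq2\mathsf B_m+Cme^{\pi^2m}/n+C(\ln n)^3n^{-\tau}.$$
The term $\mathsf B_m=\pi^{-1}\int_{\pi m}^\infty|g^*|^2$ is evaluated by Theorem \ref{decay}. We take $m=\lfloor\theta m_n\rfloor$, with $\theta$ chosen as follows.
\begin{itemize}
\item Under (P1)--(P3), take $\theta<1$ arbitrarily close to $1$. The first term dominates.
\item Under (I) with $d<1/3$, take $\theta=(1-2d)/(1-d)$. The first two terms are $n^{-d/(1-d)+o(1)}$.
\item Under (I) with $d\geq1/3$, take $\theta=1/2$. The first two terms are at most $n^{-1/2+o(1)}$, and the third one dominates.
\end{itemize}

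\medskip
\noindent{\bf Lower bounds.}
As $\mathsf B_m$ decreases and $e_m$ increases with $m$, we have $\inf_{m'}\|\hat g_{m'}-g\|^2\geq\min\{\mathsf B_m,e_m\}$ for every $m$. By (\ref{pinelis}) and the Paley--Zygmund inequality, $\|\mathsf M_m\|^2\geq\Delta(m)/(4n)$ with probability bounded away from zero. Hence, if $m=m(n)$ satisfies $\E\|\mathsf E_m\|^2=o(\Delta(m)/n)$, then for large $n$
$$\E\inf_{m'}\|\hat g_{m'}-g\|^2\geq C^{-1}\min\{\mathsf B_m,\Delta(m)/n\}.$$
Under (P1)--(P3), we apply this with $m=m_n$. Under (I) with $d<1-1/\sqrt2$, that is $d/(1-d)<1-2d$, we apply it with the $m$ used for the upper bound.

Finally, the oracle risk is always at least $\E(e_1)$. Under (I), changing $\mu$ translates $\hat g_1$ and $g_1$ by the same amount, so $\E(e_1)$ does not depend on $\mu$. By Proposition \ref{lower}, $\E(e_1)\geq c_0n^{2d-1}$. This settles the case $d\geq1-1/\sqrt2$. \qed

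\subsection{Technical lemmas}

\begin{lem}\label{homog}
With the notation of Section \ref{proofsmall}, consider perturbations of a fixed size $B$, and write $t=\lceil Ns\rceil$. As $N\to\infty$,
$$\sup_{s\leq0}\E\big|S_t'/S_t-v_{\psi_N}(s)\big|\to0,\qquad\sup_{s\leq0}\big|\E(\xi_t'S_t')-\E\,v_{\psi_N}(s)\big|\to0 .$$
\end{lem}

\noindent{\bf Proof of Lemma \ref{homog}.}
All the convergences below are uniform in the time variables. We split $S'$ into a slowly varying drift and a martingale part, show that the drift acts as a multiplicative factor, and then identify it.

We start with the kernel. Let $\epsilon_N(s,s')$ be the maximum of $|N^{1-d}u_{t-i}\ind_{i<t}-k(s-s')|$ over the integers with $|t-Ns|\leq\ell$ and $|i-Ns'|\leq\ell$. Then
\begin{equation}\label{kernel}
\sup_{s\leq0}\int_{-\infty}^0\epsilon_N(s,s')\omega(s')\,ds'\to0 .
\end{equation}
Indeed, put $y=s-s'$. The range $|y|\leq4\ell/N$ contributes $O(\ell N^{-d}+(\ell/N)^d)$, and the range $y<-4\ell/N$ contributes nothing. For $y>4\ell/N$, by (\ref{doney}), the integrand is at most $Ck(y)\omega(y)$ and tends to zero for each $y$, uniformly in $s$.

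Put $R_t=S_t'/S_t\in[0,1]$ and
\begin{equation}\label{drift}
D_t=1-\sum_{i<t}u_{t-i}\beta_iS_i'
=1-\int_{-\infty}^0\frac1\ell\sum_{i\in I(s')}N^{1-d}u_{t-i}\ind_{i<t}\,\phi_iR_i\,ds' .
\end{equation}
Since $\E(\phi_i)\leq B\kappa\omega(i/N)$, (\ref{kernel}) gives
\begin{equation}\label{slow}
\sup_{|t-t'|\leq\ell}\E|D_t-D_{t'}|\to0 .
\end{equation}

Consider the space of predictable sequences $(z_t)$ with the norm $\sup_t(\E z_t^2)^{1/2}$. On this space, the operator $(\cA z)_t=\sum_{j\geq1}u_j(\xi_{t-j}-1)z_{t-j}$ has norm at most $(2\sum_{j\geq1}u_j^2)^{1/2}<1$. By (\ref{bilin}), $S=(\mathrm{Id}-\cA)^{-1}1$. By absolute continuity, (\ref{bilin}) also holds for $(\xi',S')$, the series converging in probability. With the martingale differences $\zeta_t=\xi_t-\xi_t'-\beta_t$, it reads
\begin{equation}\label{decomp}
S_t'=D_t+(\cA S')_t-\sum_{j\geq1}u_j\zeta_{t-j}S_{t-j}' .
\end{equation}
We have $\E(\zeta_tS_t')^2\leq\E((\xi_t-\xi_t')^2S_t^2)$. This tends to zero, because $\E(\xi_t-\xi_t')\leq BN^{-d}$ and the dominating variable $\xi_t^2S_t^2$ has a fixed integrable law. Hence $D$ is bounded in norm, and $S'-(\mathrm{Id}-\cA)^{-1}D$ tends to zero in norm.

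Let $\cA_L$ be the operator $\cA$ restricted to the lags $j\leq L$, and let $\mathcal P_L=\sum_{l\leq L}\cA_L^l$. Then $\mathcal P_L\to(\mathrm{Id}-\cA)^{-1}$ in operator norm, uniformly in $N$. Write
$$S_t'-D_tS_t=(S'-\mathcal P_LD)_t+\big[(\mathcal P_LD)_t-D_t(\mathcal P_L1)_t\big]+D_t(\mathcal P_L1-S)_t .$$
The first and last terms are small in $\mathbb L^1$ when $L$ and $N$ are large. The middle term is a finite sum of differences $D_{t-j}-D_t$, multiplied by fixed polynomials in $\xi_{t-1},\dots,\xi_{t-L^2}$. For fixed $L$, it tends to zero in probability by (\ref{slow}). As $S_t$ is positive with a fixed law, $R_t-D_t\to0$ in probability. Being bounded in $\mathbb L^2$, this difference tends to zero in $\mathbb L^1$.

It follows that (\ref{slow}) also holds for $R$. By uniform integrability, $\E(S_i^2|R_i-R_{i'}|)\to0$ for $|i-i'|\leq\ell$. Put $R^N(s)=R_{\lceil Ns\rceil}$. In (\ref{drift}) with $t=\lceil Ns\rceil$, we now make three replacements, each with an error tending to zero in $\mathbb L^1$:
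\begin{itemize}
\item[-] $N^{1-d}u_{t-i}\ind_{i<t}$ by $k(s-s')$, using (\ref{kernel});
\item[-] $R_i$ by $R^N(s')$, using $\phi_i\leq B\omega(i/N)S_i^2$;
\item[-] $\bar\phi$ by $\psi_N$, using $\E|\bar\phi-\psi_N|\leq2B\omega\,\E|\kappa_I-\kappa|$ and the ergodic theorem.
\end{itemize}
We get $\sup_s\E|R^N-1+\cK_{\psi_N}R^N|(s)\to0$. The bounded function $z=\E|R^N-v_{\psi_N}|$ therefore satisfies $z\leq\cK_{2B\kappa\omega}z+o(1)$, and (\ref{neumann}) gives the first assertion.

For the second one, (\ref{decomp}) gives $\E(S_t')=\E(D_t)=\E(R_t)+o(1)$, while $\E(\xi_t'S_t')=\E(S_t')-\E(\beta_tS_t')=\E(S_t')+O(N^{-d})$. \qed

\begin{lem}\label{cov}
For $t\geq0$ and $x\in\mathbb R$,
$$|{\rm Cov}(e^{ixX_0},e^{ixX_t})|\leq C(1+x^2)(1+t)^{-\tau},$$
with $\tau=1-2d$ under (I), and with some $\tau\in(0,1)$ under (P1)--(P3).
\end{lem}

\noindent{\bf Proof of Lemma \ref{cov}.}
Under (P1)--(P3), $\sum j^\tau a_j<\infty$ for some $\tau\in(0,1)$. Since $j\mapsto j^\tau$ is subadditive and $\sum a_j<1$, we also have $\sum j^\tau u_j<\infty$. The variable $\underline\sigma_t^2\geq a$ in (\ref{restart}) is independent of $X_0$. So for $t\geq1$ the covariance is at most $2|x|\sum_{j\geq t}u_j\leq C|x|t^{-\tau}$ in modulus.

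Under (I), take $\mu=1$. We use the coupling bound of Wu (2005). The variable $V=\sigma_0^2$ is affine in $\xi_{-j}$, and its slope $V_j$ is increasing. By (\ref{bilin}) and orthogonality, $\E(V_j^2)=\kappa u_j^2+2\sum_{1\leq i<j}u_i^2\E(V_{j-i}^2)$. Therefore
$$\E(V_j^2)=\kappa\sum_{l\geq1}2^{l-1}\sum_{j_1+\dots+j_l=j}u_{j_1}^2\cdots u_{j_l}^2
\leq Cj^{2d-2}\sum_{l\geq1}l^3\Big(2\sum_{i\geq1}u_i^2\Big)^{l-1},$$
because one of the positive integers $j_1,\dots,j_l$ is at least $j/l$. Let $V'$ be obtained from $V$ by replacing $\xi_{-j}$ with an independent copy $\xi'$. Then $(\ln V'-\ln V)_+\leq\xi'V_j/V$. By symmetry and Harris's inequality,
$$\E(\ln V'-\ln V)^2\leq6\,\E(V_j^2)\,\E(V^{-2})\leq Cj^{2d-2}.$$
Hence $\E(e^{ixX_0}|\cF_{-j})-\E(e^{ixX_0}|\cF_{-j-1})$ has $\mathbb L^2$ norm at most $C|x|j^{d-1}$. By orthogonality of these differences, the covariance is bounded by $Cx^2\sum_{j\geq1}j^{d-1}(j+t)^{d-1}\leq Cx^2(1+t)^{2d-1}$. \qed

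\medskip
Let $\HH=\{\re z>0\}$. The next lemma rests on a boundary maximum argument of the kind used by Jack (1971).

\begin{lem}\label{half}
Let $\nu>0$. Let $f$ be holomorphic on $\HH$, with $\re f'\geq c_1>0$ and $\re f$ bounded below on $(0,1]$. Put $I_\nu(q)=\int_0^\infty y^{\nu-1}q(y)e^{-f(y)}dy$. Then $I_\nu(1)\neq0$. Moreover $\re(I_\nu(q)/I_\nu(1))\geq0$ for every holomorphic $q$ on $\HH$ with $\re q\geq0$ for which $I_\nu(q)$ converges absolutely.
\end{lem}

\noindent{\bf Proof of Lemma \ref{half}.}
Assume first that $f'$ and $q$ are holomorphic, with positive real parts, in a neighborhood of $\overline\HH\cup\{\infty\}$. We show that $I_\nu(q)\neq0$. Applied to the constant $1$, and to $q-I_\nu(q)/I_\nu(1)$ if the ratio had negative real part, this gives both assertions.

Suppose that $I_\nu(q)=0$, and let
$$h(z)=z^{-\nu}e^{f(z)}\int_0^zy^{\nu-1}q(y)e^{-f(y)}dy .$$
This function is holomorphic near $\overline\HH$, with $h(0)=q(0)/\nu$ and $zh'+(\nu-zf')h=q$. By Cauchy's theorem and dominated convergence, as $z\to\infty$ in $\overline\HH$,
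$$zh(z)=-\int_0^\infty(1+s/z)^{\nu-1}q(z+s)e^{f(z)-f(z+s)}ds\longrightarrow-\frac{q(\infty)}{f'(\infty)} .$$
Let $w$ be a primitive of $h(z)/z$ on $\overline\HH\setminus\{0\}$. Then $\re w\to-\infty$ at $0$, and $w(z)=w(\infty)+(q(\infty)/f'(\infty)+o(1))/z$ at infinity. In particular, $\re w(z)>\re w(\infty)$ for $z=s/f'(\infty)$ with $s>0$ large. So $\re w$ attains its maximum at a finite point. By the maximum principle, this point is $iy$ with $y$ real and nonzero. There, $w'$ is real and nonpositive, and $\re w''\geq0$. But $q=z^2w''+(\nu+1)zw'-z^2f'w'$, so at this point
$$\re q=-y^2\re w''+y^2w'\re f'\leq0,$$
a contradiction.

In the general case, take $q$ bounded first. For $0<\epsilon\leq1/2$, the map $T_\epsilon(z)=(z+\epsilon)/(1+\epsilon z)$ sends $\overline\HH\cup\{\infty\}$ into a compact subset of $\HH$. The first case applies to $q_\epsilon=\epsilon+q\circ T_\epsilon$ and to the function $f_\epsilon$ with $f_\epsilon'=f'\circ T_\epsilon$ and $f_\epsilon(1)=f(1)$. As $T_\epsilon'\geq1/3$ on $[0,1]$, we have $\int_0^1\re f_\epsilon'\leq3\int_0^1\re f'<\infty$. Thus $|e^{-f_\epsilon(y)}|\leq Ce^{-c_1y}$ for $y>0$, and the integrals converge as $\epsilon\to0$.

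By the first case, the Laplace transform of $y^{\nu-1}e^{-f_\epsilon(y)}$ has no zero in $\{\re z>-c_1\}$. Its limit is not identically zero, so $I_\nu(1)\neq0$ by Hurwitz's theorem. The inequality then passes to the limit. For unbounded $q$, apply it to $q/(1+\epsilon q)$, which is dominated by $|q|$. \qed

\medskip
\noindent{\bf Proof of Proposition \ref{ggc}.}
We propagate a multivariate half-plane property along the recursion, an idea borrowed from the theory of stable polynomials (Heilmann and Lieb 1972, Borcea and Br\"and\'en 2009). Say that a random vector in $[0,\infty)^l$ is {\it good} if its characteristic function, restricted to $(0,\infty)^l$, extends to a holomorphic function $\chi$ on $\HH^l$ such that:
\begin{itemize}
\item[(i)] $\chi$ has no zero, and $\re(\partial_j\chi/\chi)\leq0$ for all $j$;
\item[(ii)] $\chi$ is bounded on each set $\{|z_j|\leq R,\ |\arg z_j|\leq\theta\text{ for all }j\}$ with $\theta<\pi/2$.
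\end{itemize}
Constant vectors are good. So is the image of a good vector by a matrix with nonnegative entries and no zero column. We claim that a good vector remains good when one coordinate, say the first, is multiplied by an independent $\chi_1^2$ variable.

The new characteristic function is
$$\tilde\chi(z,z')=(2\pi z)^{-1/2}\int_0^\infty y^{-1/2}e^{-y/(2z)}\chi(y,z')\,dy .$$
By (i), $|\chi(y,z')|$ is nonincreasing in $y$. With (ii), this shows that $\tilde\chi$ is holomorphic on $\HH^l$ and satisfies (ii). Apply Lemma \ref{half} with $f(y)=y/(2z)-\ln\chi(y,z')$ and $q_j=-(\partial_j\chi/\chi)(\cdot,z')$. It shows that $\tilde\chi\neq0$. For $j\geq2$, it shows that $-\partial_j\tilde\chi/\tilde\chi=I_{1/2}(q_j)/I_{1/2}(1)$ has nonnegative real part; the integral converges by Cauchy's estimate for $\partial_j\chi$.

For $j=1$, the condition $\re q_1\geq0$ implies $|q_1(y)|\leq C(y+1/y)$ for $y>0$. So $\varsigma=I_{3/2}(q_1)/I_{3/2}(1)$ is well defined, and $\re\varsigma\geq0$. An integration by parts gives $I_{1/2}(1)=(1/z+2\varsigma)I_{3/2}(1)$. Hence
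$$-\frac{\partial_1\tilde\chi}{\tilde\chi}=\frac1{2z}-\frac{I_{3/2}(1)}{2z^2I_{1/2}(1)}=\frac{\varsigma}{1+2z\varsigma}.$$
This is $0$ or $(2z+1/\varsigma)^{-1}$, so its real part is nonnegative. The claim is proved.

A good real variable is GGC. Indeed, let $\Psi$ be its Laplace exponent. The functions $e^{-\Psi(\lambda)}$ and $\chi(i\lambda)$ agree on the negative imaginary axis, hence in the quadrant $\{\re\lambda>0>\im\lambda\}$. By (i) and reflection, $\Psi'$ extends holomorphically to $\mathbb C\setminus(-\infty,0]$, with $\im\lambda\cdot\im\Psi'(\lambda)\leq0$ and $\Psi'\geq0$ on $(0,\infty)$. Such a function has the form $a'+\int(\lambda+t)^{-1}U(dt)$ with $a'\geq0$ and $U\geq0$ (Schilling {\it et al.}~2012, Corollary 7.4). It remains to integrate from $0$.

Now run (\ref{model}) from $Y_t^2=\mu$, $t<-n$. By induction, $(1,Y_{-n}^2,\dots,Y_t^2)$ is good for each $t$: one appends $\sigma_t^2$, which is a nonnegative linear form in the previous coordinates, and multiplies it by $\xi_t$. Every linear form with positive coefficients in $(1,Y_{-n}^2,\dots,Y_{-1}^2)$ is therefore GGC. By weak closure, so is $\E(\sigma_0^2|\xi_{-1},\dots,\xi_{-n})$, and then so is the stationary $\sigma_0^2$. Its linear term is $a\lambda$, because $\Phi(\lambda)=o(\lambda)$ by (\ref{sandwich}). \qed

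\end{document}
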